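# QUADRATIC RISK OF SPECTRAL REGRESSIONS WITH NON-SMOOTH FILTERS UNDER MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

$1^o$ We study linear regressions regularized by a function (a filter) of the sample covariance matrix. The $N$ observations are independent and identically distributed, and the dimension may be proportional to $N$. The response and the one-dimensional projections of the predictors have bounded fourth moments. We assume neither a linear model nor concentration of quadratic forms.

$2^o$ For a bounded filter of Hölder smoothness $\alpha$, the leave-one-out statistic estimates the conditional risk with mean error $O(N^{-\min(\alpha,1/2)})$, up to a logarithm at $\alpha=1/2$. The same bound holds simultaneously over a Sobolev ball of order $\alpha+1/2$. For $\alpha>1/2$ no estimator has a better worst-case rate.

$3^o$ If the projections have bounded moments of order $p\ge4$, the conditional risk differs from its expectation by $O(N^{-\min(\alpha(1/2-1/p),\,1/2)})$ in mean, up to a logarithm at the change of regime. This is also the minimax rate for estimating the expected risk, in the worst case over a Hölder ball of filters.

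Let $\mathfrak X=\{(\mathbf x_m,y_m)\}$, $m=1,\dots,N$, $N\ge3$, be a sample from a population of pairs $(\mathbf x,y)\in\mathbb R^n\times\mathbb R$. The risks and estimators below are translation invariant, so we take $\mathbf E\,\mathbf x=0$ and $\mathbf E\,y=0$. Put $\Sigma=\operatorname{cov}(\mathbf x,\mathbf x)$, $\mathbf g=\operatorname{cov}(\mathbf x,y)$ and $\sigma^2=\operatorname{var}y$. Fix $\lambda>0$ and $p\ge4$, and let $\mathfrak P_p$ be the class of populations with

$$\sup_{|\mathbf v|=1}\mathbf E\,|\mathbf v^T\mathbf x|^p\le1,\qquad \mathbf E\,y^4\le1,\qquad \mathbf E\,|\mathbf x|^4\le\lambda^2N^2. \tag{1}$$

The third condition follows from the first when $n\le\lambda N$. Bounds other than 1 reduce to (1) by a change of scale. Note that $\mathfrak P_p\subset\mathfrak P_4$.

For $I\subset\{1,\dots,N\}$, let $\bar{\mathbf x}_I,\bar y_I$ be the means over $I$, and set

$$C_I=\frac1N\sum_{m\in I}(\mathbf x_m-\bar{\mathbf x}_I)(\mathbf x_m-\bar{\mathbf x}_I)^T,\qquad \widehat{\mathbf g}_I=\frac1N\sum_{m\in I}(\mathbf x_m-\bar{\mathbf x}_I)(y_m-\bar y_I).$$

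The divisor is $N$ for every $I$. A *filter* is a bounded odd Borel function $h$ on $\mathbb R$. It determines the coefficients and the residual

$$\mathbf k_I=f(C_I)\widehat{\mathbf g}_I,\qquad r_I(\mathbf x,y)=y-\bar y_I-\mathbf k_I^T(\mathbf x-\bar{\mathbf x}_I),$$

where $f(s^2)=h(s)/s$ and $f(0)=0$. We omit the subscript for the full sample and write $(i)$ when the $i$th observation is deleted. Let $\mathbf E_*$ denote expectation over a new observation only. The conditional quadratic risk and its leave-one-out estimator are

$$R(h)=\mathbf E_*\,r^2(\mathbf x,y),\qquad \widehat R(h)=\frac1N\sum_{i=1}^N r_{(i)}^2(\mathbf x_i,y_i).$$

Serdobolskii [1] treated the mixtures of ridge filters $h(s)=\int ts(1+ts^2)^{-1}d\eta(t)$. His Theorem 8.3 gives an estimator of the expected risk with bias $O((\gamma+1/N)^{1/2})$. Here $\gamma$ is the normalized maximal variance of $\mathbf x^T\Omega\mathbf x/n$ over positive semidefinite $\Omega$ of unit norm. His Theorem 8.4 gives a non-random leading part with remainder $O((\gamma+1/N)^{1/4})$. We use a different estimator and remove $\gamma$, together with his mixed eighth moment. Our bounds concern the error itself rather than the bias, and they extend to non-smooth filters.

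The closest later result is due to Lu, Goodhill and Hu [2]. They obtain the rate $N^{-1/2}$ for the leave-one-out statistic over bounded sets of polynomial filters, and they minimize it to choose the filter. They assume a linear model, eighth moments, and a sample spectrum that is bounded with high probability. Their constants involve the size of the polynomials on a complex contour. Consistency was known earlier for ridge regression [3] and gradient descent [4].

On the side of non-random formulas, Stark and Dörnemann [5] give rates for ridge regression when the predictors are linear images of independent variables with four moments. Limiting risks are known for continuous filters [6] and for principal component regression [7]. Cheng [8] gives non-asymptotic formulas for analytic filters under concentration assumptions, and poses the case of limited smoothness as an open question. We give no closed formula. Instead we determine how accurate any non-random formula can be under (1).

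For $\alpha=r+\vartheta$, with $r\ge0$ an integer and $0<\vartheta\le1$, the Hölder norm of $h$ is the sum of the uniform norms of $h,\dots,h^{(r)}$ and the $\vartheta$-Hölder constant of $h^{(r)}$. Let $\mathfrak H_\alpha$ be the ball of filters of a fixed radius in this norm. For $\beta>1/2$, let $\mathfrak W_\beta$ consist of the filters

$$h(s)=\int_0^\infty\frac{\sin\xi s}{(1+\xi^2)^{\beta/2}}\,v(\xi)\,d\xi,\qquad \|h\|_\beta=\|v\|_{L^2}<\infty. \tag{2}$$

These are the odd functions of the Sobolev space $H^\beta(\mathbb R)$. Put $\kappa=p/(p-2)$, so that $1/(2\kappa)=1/2-1/p$, and define

$$\varepsilon_N(\alpha)=\begin{cases}N^{-\alpha},&\alpha<1/2,\\ (N^{-1}\ln N)^{1/2},&\alpha=1/2,\\ N^{-1/2},&\alpha>1/2,\end{cases}\qquad \delta_N(\alpha)=\begin{cases}N^{-\alpha/(2\kappa)},&\alpha<\kappa,\\ N^{-1/2}\ln N,&\alpha=\kappa,\\ N^{-1/2},&\alpha>\kappa.\end{cases}$$

Positive constants $c$ may depend on $\lambda$, $p$ and the parameters of the class of filters. They never depend on $n$, $N$ or the population. Conditions (1) are assumed in all lemmas about the regression.

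### Deletion of One Observation

Throughout, $|I|=m\in\{N-1,N\}$, $i\in I$, and $J=I\setminus\{i\}$. We use the Efron–Stein inequality [9] in the following form: if $F$ is a function of independent observations and $F_i$ does not involve the $i$th one, then $\operatorname{var}F\le\sum_i\mathbf E\,(F-F_i)^2$.

Define, for $I$ and likewise for $J$,

$$W_I=|\bar{\mathbf x}_I|^2+\frac1N\sum_{j\in I}y_j^2,\qquad \psi_I=\min\{1,(2\lambda+3-W_I)_+\},\qquad \mathcal E_I=\{W_I\le2\lambda+3\}.$$

Note that $\bar y_I^2\le3W_I$. Write $\mathbf E'$ for expectation restricted to the event $\mathcal E=\mathcal E_I\cap\mathcal E_J$, that is, $\mathbf E'\xi=\mathbf E\,\xi\,1_{\mathcal E}$.

LEMMA 1.

$$\mathbf E\,(W_I-W_J)^2\le c/N^2,\qquad \mathbf E\,(1+W_I)^2\le c,\qquad \mathbf E\,(1-\psi_I)(1+W_I)^2\le c/N.$$

Proof. Expanding the fourth power gives $\mathbf E\,|\bar{\mathbf x}_J|^4\le3|J|^{-2}\mathbf E\,|\mathbf x|^4\le c$. We have

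$$W_I-W_J=\frac{y_i^2}N+\frac{|\mathbf x_i|^2+2(m-1)\mathbf x_i^T\bar{\mathbf x}_J-(2m-1)|\bar{\mathbf x}_J|^2}{m^2}.$$

By (1) and independence, each term has second moment at most $c/N^2$. Hence $\operatorname{var}W_I\le c/N$. Since $\mathbf E\,W_I\le2\lambda+1$, the second bound follows. If $\psi_I<1$, then $W_I-\mathbf E\,W_I\ge1$, and so $1+W_I\le c(W_I-\mathbf E\,W_I)$. This gives the third bound. □

Let $X$ be the matrix with rows $\mathbf x_j^T$, and let $Y$ be the vector of responses. Let $\Pi_I$ be the orthogonal projection of $\mathbb R^N$ onto the vectors supported on $I$ with zero sum. We regard $\mathbb R^n$ and $\mathbb R^N$ as subspaces of $\mathbb R^n\oplus\mathbb R^N$ and put

$$H_I=N^{-1/2}\begin{pmatrix}0&X^T\Pi_I\\ \Pi_IX&0\end{pmatrix},\qquad \mathbf b_I=N^{-1/2}\Pi_IY.$$

Since $h(H_I)=f(H_I^2)H_I$, we have $\mathbf k_I=h(H_I)\mathbf b_I$. Also $|\mathbf b_I|^2\le W_I$.

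Abbreviate $H=H_I$, $H'=H_J$, $\mathbf b=\mathbf b_I$, $\mathbf b'=\mathbf b_J$. For $j\in I$, let $\mathbf e_j$ be the $j$th column of $\Pi_I$ scaled to unit length, and put $\mathbf e=\mathbf e_i$. Then

$$\sum_{j\in I}\mathbf e_j\mathbf e_j^T=\frac m{m-1}\Pi_I,\qquad \Pi_I=\Pi_J+\mathbf e\mathbf e^T. \tag{3}$$

Consequently $H=H'+\mathbf e\mathbf a^T+\mathbf a\mathbf e^T$ and $\mathbf b=\mathbf b'+\tau\mathbf e$, where

$$(\mathbf a,\tau)=\Big(\frac{m-1}{mN}\Big)^{1/2}(\mathbf x_i-\bar{\mathbf x}_J,\ y_i-\bar y_J).$$

We have $H'\mathbf e=0$ and $\mathbf b'\perp\mathbf e$. Thus functions of $H'$ preserve orthogonality to $\mathbf e$, and

$$(H-H')\mathbf w=\mathbf e\,(\mathbf a^T\mathbf w)\quad\text{for }\mathbf w\perp\mathbf e. \tag{4}$$

The change in the coefficients is

$$\Delta=\mathbf k_I-\mathbf k_J=D+\tau h(H)\mathbf e,\qquad D=(h(H)-h(H'))\mathbf b'. \tag{5}$$

We also need functions $P$ with values in a separable Hilbert space. If $P_\nu$ are the coordinates of $P$ in an orthonormal basis, then $P(H)\mathbf v$ means the sequence $(P_\nu(H)\mathbf v)_\nu$, and $\mathbf w^TP(H)\mathbf v$ means $(\mathbf w^TP_\nu(H)\mathbf v)_\nu$. Both carry the $\ell^2$ norm, and a dot denotes the inner product. By the spectral theorem, $|P(H)\mathbf v|\le|\mathbf v|\sup|P|$. Complex values are treated as pairs of real ones. With this convention (5) holds for Hilbert-valued filters.

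LEMMA 2. *Let $|P|\le1$, and let $\mathbf w$ be a function of the observations in $J$ with $|\mathbf w|\le c$ on $\mathcal E_J$. Then*

$$\mathbf E'|\mathbf e^TP(H)\mathbf b'|^2\le c/N,\qquad \mathbf E'|\mathbf a^TP(H')\mathbf w|^p\le cN^{-p/2},\qquad \mathbf E'\tau^4\le c/N^2.$$

Proof. The last bound follows from (1).

By (3), $\sum_{j\in I}|\mathbf e_j^TP(H)\mathbf b|^2\le2|\mathbf b|^2$. After multiplication by $1_{\mathcal E_I}$ the summands have equal expectations, so each expectation is at most $c/N$. Replacing $\mathbf b$ by $\mathbf b'$ changes $|\mathbf e^TP(H)\mathbf b|$ by at most $|\tau|$. This proves the first bound.

Now condition on the observations in $J$. On $\mathcal E_J$ we have $\|\mathbf a^T\mathbf v\|_{L^p}\le c|\mathbf v|/\sqrt N$ for every fixed $\mathbf v$. The Minkowski inequality gives

$$\Big\|\sum_\nu(\mathbf a^TP_\nu(H')\mathbf w)^2\Big\|_{L^{p/2}}\le\frac cN\sum_\nu|P_\nu(H')\mathbf w|^2\le\frac cN.$$

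This proves the second bound. □

### Stability of the Coefficients for Non-Smooth Filters

Let $\Lambda_s$ and $\Lambda'_t$ be the eigenprojections of $H$ and $H'$. For a kernel $F$ put

$$[F]=\sum_{s,t}F(s,t)\,\mathbf b'^T\Lambda_s\Lambda'_t\mathbf b'.$$

This is a double operator integral. Estimating such integrals by factoring the kernel is the method of Birman and Solomyak [10]. From the definition and (4),

$$[P(s)\cdot Q(t)]=P(H)\mathbf b'\cdot Q(H')\mathbf b', \tag{6}$$

$$[(s-t)P(s)\cdot Q(t)]=(\mathbf e^TP(H)\mathbf b')\cdot(\mathbf a^TQ(H')\mathbf b'). \tag{7}$$

Expanding the square and using (6), we obtain

$$|D|^2=\big[\,|h(s)-h(t)|^2\,\big]. \tag{8}$$

By Lemma 2, a single factor $s-t$ in (7) already yields the order $1/N$. The kernel in (8) is quadratic in the increment of $h$, and this is why the threshold of smoothness is $1/2$.

LEMMA 3. *Let $h$ be a filter with values in a separable Hilbert space $\mathbb K$, with $|h|\le1$. Put $\omega(u)=\sup_{|s-t|\le u}|h(s)-h(t)|$. Then*

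$$\mathbf E'|\Delta|^2\le c\,\varepsilon^2(\omega),\qquad\text{where}\quad \varepsilon^2(\omega)=\frac1N\Big(1+\int_{1/N}^1\frac{\omega^2(u)}{u^2}\,du\Big).$$

Proof. We may assume $h\not\equiv0$, so that $\omega>0$. Let $\chi(r)=\cos(\pi r/2)$ for $|r|\le1$, and $\chi(r)=0$ otherwise. The function $\Theta(x)=\int\chi(x+r)\chi(r)\,dr$ is continuously differentiable, and $\Theta(0)=1$. Integrating the derivative of $\Theta(x/u)$ in $u$ gives

$$1=\Theta(Nx)-x\int_{1/N}^\infty\Theta'(x/u)\,\frac{du}{u^2}. \tag{9}$$

Fix $u>0$, and write $\omega=\omega(u)$ and $d_r(s)=h(s)-h(r)$. Define two elements of $L^2(dr;\mathbb R^2\oplus\mathbb K)$ by

$$P_u(s)=u^{-1/2}\chi\Big(\frac{s-r}u\Big)\Big(\frac{|d_r(s)|^2}\omega,\ \omega,\ \sqrt2\,d_r(s)\Big),$$

$$Q_u(t)=u^{-1/2}\chi\Big(\frac{t-r}u\Big)\Big(\omega,\ \frac{|d_r(t)|^2}\omega,\ -\sqrt2\,d_r(t)\Big).$$

Let $\widetilde P_u$ be $P_u$ with $\chi'$ in place of $\chi$. On the supports we have $|d_r|\le\omega$. Hence $|P_u|,|Q_u|\le2\omega(u)$ and $|\widetilde P_u|\le\pi\omega(u)$.

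The inner product of the two triples equals $|h(s)-h(t)|^2$ for every $r$. Therefore

$$P_u(s)\cdot Q_u(t)=|h(s)-h(t)|^2\,\Theta\Big(\frac{s-t}u\Big),$$

and the same identity holds with $\widetilde P_u$ and $\Theta'$. Multiply (9), with $x=s-t$, by $|h(s)-h(t)|^2$ and apply (6)–(8). We find

$$|D|^2=P_{1/N}(H)\mathbf b'\cdot Q_{1/N}(H')\mathbf b'-\int_{1/N}^\infty(\mathbf e^T\widetilde P_u(H)\mathbf b')\cdot(\mathbf a^TQ_u(H')\mathbf b')\,\frac{du}{u^2}.$$

By the Schwarz inequality and Lemma 2,

$$\mathbf E'|D|^2\le c\,\omega^2(1/N)+\frac cN\int_{1/N}^\infty\frac{\omega^2(u)}{u^2}\,du.$$

Since $\omega$ is non-decreasing, the first term is bounded by a multiple of the second. The integral over $u\ge1$ is at most 4. Finally, $|\Delta|\le|D|+|\tau|$ by (5). □

### The Estimator of the Quadratic Risk

The next lemma is the known passage from stability to cross-validation (see [11]). We prove it in the Hilbert-valued form that we need. Write $\mathbf z_j=(\mathbf x_j,y_j)$, and let $\mathbf z$ be a new observation.

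LEMMA 4. *Let $F_I(\mathbf z)$, $|I|\ge N-2$, be square-integrable Hilbert-valued functions of $\mathbf z$ and the observations in $I$. Suppose that $\mathbf E\,|F_I(\mathbf z)|^2\le A$ and $\mathbf E\,|F_I(\mathbf z)-F_J(\mathbf z)|^2\le B$ for all pairs $I,J$ as above. Then*

$$\mathbf E\,\Big|\frac1N\sum_iF_{(i)}(\mathbf z_i)-\mathbf E_*F(\mathbf z)\Big|^2\le\frac{2A}N+4B.$$

Proof. Put $\xi_i=F_{(i)}(\mathbf z_i)-\mathbf E_*F_{(i)}(\mathbf z)$. For $j\ne i$, let $\xi_i^j$ be the same expression with the $j$th observation also deleted. Both have mean zero when integrated over $\mathbf z_i$, and $\xi_i^j$ does not involve $\mathbf z_j$. Hence

$$\mathbf E\,\xi_i\cdot\xi_j=\mathbf E\,(\xi_i-\xi_i^j)\cdot(\xi_j-\xi_j^i)\le B.$$

Thus $\mathbf E\,|N^{-1}\sum\xi_i|^2\le A/N+B$. The remaining term $N^{-1}\sum_i\mathbf E_*(F_{(i)}-F)$ has mean square at most $B$. □

LEMMA 5. *Let $\pi$ be a probability measure on $\mathbb R$, and let $h_\theta(s)$ be a jointly Borel family of $\mathbb K$-valued filters with $|h_\theta|\le1$. Let $\omega$ be the modulus of continuity of $s\mapsto h_\theta(s)$ as a map into $L^2(\pi;\mathbb K)$. Put*

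$$Z_\theta=\sup_{v\in\mathbb K}\frac{|\widehat R(v\cdot h_\theta)-R(v\cdot h_\theta)|}{1+|v|^2}.$$

*Then $\mathbf E\,\big(\int Z_\theta^2\,d\pi\big)^{1/2}\le c\,\varepsilon(\omega)$.*

Proof. For each $\theta$, let $\mathbf k_I=h_\theta(H_I)\mathbf b_I$ and

$$\rho_I(\mathbf z)=\big(y-\bar y_I,\ -\mathbf k_I^T(\mathbf x-\bar{\mathbf x}_I)\big)\in\mathbb R\oplus\mathbb K.$$

The residual for the scalar filter $v\cdot h_\theta$ is $\rho_I\cdot(1,v)$. Regard $L_I=\rho_I\otimes\rho_I$ as an element of the space $L^2(\pi)$ of functions with values in the Hilbert–Schmidt operators. Then

$$\Big(\int Z_\theta^2\,d\pi\Big)^{1/2}\le\Big|\frac1N\sum_iL_{(i)}(\mathbf z_i)-\mathbf E_*L(\mathbf z)\Big|. \tag{10}$$

As in Lemma 2, $\mathbf E_*|\mathbf k^T\mathbf x|^4\le|\mathbf k|^4$ for any fixed sequence of vectors $\mathbf k$. Since $|\mathbf k_I|^2\le W_I$, we have $\mathbf E_*|\rho_I|^4\le c(1+W_I)^4$ for every $\theta$. Hence $\mathbf E_*|L_I|^2\le c(1+W_I)^4$.

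Put $F_I=\psi_IL_I$. By Lemma 1, replacing $L$ by $F$ changes the expectation of the right side of (10) by at most $c/N$. Also $\mathbf E\,|F_I|^2\le c$.

To compare $F_I$ with $F_J$, set

$$\zeta=|\bar y_I-\bar y_J|+|\mathbf k_J^T(\bar{\mathbf x}_I-\bar{\mathbf x}_J)|.$$

We have $\bar{\mathbf x}_I-\bar{\mathbf x}_J=(\mathbf x_i-\bar{\mathbf x}_J)/m$, and similarly for $y$. Conditioning on the observations in $J$ gives, for every $\theta$,

$$\mathbf E'\zeta^2\le c/N^2. \tag{11}$$

Further, $|\rho_I-\rho_J|\le|\Delta^T(\mathbf x-\bar{\mathbf x}_I)|+\zeta$. By the Schwarz inequality, on $\mathcal E$ we have

$$\mathbf E_*|L_I-L_J|^2\le c\int(|\Delta|^2+\zeta^2)\,d\pi.$$

On $\mathcal E$, write $F_I-F_J=\psi_I(L_I-L_J)+(\psi_I-\psi_J)L_J$. If only $\mathcal E_I$ occurs, then $F_I-F_J=(\psi_I-\psi_J)L_I$. The case where only $\mathcal E_J$ occurs is symmetric, and if neither occurs the difference is zero. In all cases

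$$\mathbf E_*|F_I-F_J|^2\le c\,1_{\mathcal E}\int(|\Delta|^2+\zeta^2)\,d\pi+c\,(W_I-W_J)^2.$$

Apply Lemma 3 in the space $L^2(\pi;\mathbb K)$, together with (11) and Lemma 1. The expectation of the right side is at most $c\,\varepsilon^2(\omega)$. Lemma 4 completes the proof. □

THEOREM 1. *For every population in $\mathfrak P_4$ the following statements hold.*

$1^o$ *If $\alpha>0$ and $h\in\mathfrak H_\alpha$, then $\mathbf E\,|\widehat R(h)-R(h)|\le c\,\varepsilon_N(\alpha)$.*

$2^o$ *If $\beta>1/2$, then*

$$\mathbf E\sup_{h\in\mathfrak W_\beta}\frac{|\widehat R(h)-R(h)|}{1+\|h\|_\beta^2}\le c\,\varepsilon_N(\beta-1/2).$$

*In particular, the bound is $c/\sqrt N$ for $\beta>1$.*

$3^o$ *Let $h_\theta(s)=s^{-1}1\{|s|\ge\theta\}$ be the filter of principal component regression, and fix $0<\theta_0<\theta_1$. Then*

$$\mathbf E\,\Big(\int_{\theta_0}^{\theta_1}|\widehat R(h_\theta)-R(h_\theta)|^2\,d\theta\Big)^{1/2}\le c\,\sqrt{\frac{\ln N}N}.$$

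Proof. In each case we apply Lemma 5 after dividing the filter by a constant, which is then absorbed in $v$. In the first two cases $\pi$ is a point mass.

For $1^o$, take $\mathbb K=\mathbb R$. Then $\omega(u)\le cu^{\min(\alpha,1)}$.

For $2^o$, the norms increase with $\beta$, so it suffices to treat $\beta<3/2$. Take $\mathbb K=L^2(0,\infty)$ and the filter $s\mapsto(1+\xi^2)^{-\beta/2}\sin\xi s$. It is bounded because $\beta>1/2$. By (2), its inner products with $v\in\mathbb K$ exhaust $\mathfrak W_\beta$. Moreover,

$$\omega^2(u)\le\int_0^\infty\min(\xi^2u^2,4)\,\xi^{-2\beta}\,d\xi=c\,u^{2\beta-1}.$$

For $3^o$, take $\mathbb K=\mathbb R$ and $\pi$ uniform on $[\theta_0,\theta_1]$. Let $|s-t|\le u<\theta_0$. The values of $\theta$ between $|s|$ and $|t|$ have measure at most $u$, and for these $|h_\theta(s)-h_\theta(t)|\le1/\theta_0$. For all other $\theta$ this difference is at most $u/\theta_0^2$. Hence $\omega^2(u)\le cu$, and by boundedness this extends to all $u$. □

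Statement $2^o$ allows the filter to be chosen from the data in an infinite-dimensional class.

COROLLARY. *Let the population belong to $\mathfrak P_4$, and let $\beta>1/2$ and $\mu>0$. Let $\widehat h$ minimize the strictly convex quadratic functional $\widehat R(h)+\mu\|h\|_\beta^2$ over $\mathfrak W_\beta$. With probability at least $1-c\,\varepsilon_N(\beta-1/2)/\mu$,*

$$R(\widehat h)\le\inf_{h\in\mathfrak W_\beta}\big\{R(h)+2\mu(1+\|h\|_\beta^2)\big\}.$$

Proof. By the Markov inequality, with this probability the supremum in $2^o$ is at most $\mu$. On that event, for every $h$,

$$R(\widehat h)\le\widehat R(\widehat h)+\mu(1+\|\widehat h\|_\beta^2)\le\widehat R(h)+\mu(1+\|h\|_\beta^2)\le R(h)+2\mu(1+\|h\|_\beta^2).\quad□$$

### The Non-Random Part of the Quadratic Risk

From now on filters are scalar. We first treat filters that are holomorphic in a strip, and then sum over a dyadic decomposition, as is done for operator Hölder estimates in [12].

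LEMMA 6. *Let $0<u\le1$. Suppose that a filter $\phi$ is holomorphic near the strip $|\operatorname{Im}z|\le u$ and that $|\phi|\le1$ on this strip. Let $\mathbf w\in\mathbb R^n$ be as in Lemma 2. Then the vector (5), formed with $\phi$, satisfies*

$$\mathbf E'(\mathbf w^T\Delta)^2+\mathbf E'|\Delta|^4\le c\,N^{-2}u^{-2\kappa}.$$

Proof. Let $\Gamma$ be the positively oriented boundary of the strip. Put $G=(z-H)^{-1}$, $G'=(z-H')^{-1}$, and

$$U^2(\mathbf v)=\frac u{2\pi}\int_\Gamma|\mathbf e^TG\mathbf v|^2\,|dz|,\qquad V^2(\mathbf v)=\frac u{2\pi}\int_\Gamma|\mathbf a^TG'\mathbf v|^2\,|dz|.$$

For real $s$ we have $\int_\Gamma|z-s|^{-2}|dz|=2\pi/u$. Hence $U(\mathbf v)\le|\mathbf v|$, and $U,V$ have the form considered in Lemma 2.

Let $\mathbf v\perp\mathbf e$. By (4) and the resolvent identity, $(G-G')\mathbf v=G\mathbf e\,(\mathbf a^TG'\mathbf v)$. Since $\mathbf e^TG'\mathbf v=0$ and $\|G\|\le1/u$, we get

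$$U(\mathbf v)\le V(\mathbf v)/u. \tag{12}$$

The Cauchy formula applies to $G-G'$, which is $O(|z|^{-2})$ at infinity. With the Schwarz inequality it gives, for any vector $\mathbf q$,

$$|\mathbf q^T(\phi(H)-\phi(H'))\mathbf v|=\frac1{2\pi}\Big|\int_\Gamma\phi(z)(\mathbf e^TG\mathbf q)(\mathbf a^TG'\mathbf v)\,dz\Big|\le\frac{U(\mathbf q)V(\mathbf v)}u. \tag{13}$$

In particular, $|D|\le V(\mathbf b')/u$.

Put

$$U=U(\mathbf b')+U(\phi(H)\mathbf b'),\qquad V=V(\mathbf b')+V(\phi(H')\mathbf b')+V(\mathbf w).$$

Lemma 2 gives $\mathbf E'U^2\le c/N$ and $\mathbf E'V^p\le cN^{-p/2}$. Since $\phi(H)\mathbf b'=\phi(H')\mathbf b'+D$, inequality (12) and the bound on $|D|$ give $U\le2V/u$.

Now insert the identity

$$(\phi(s)-\phi(t))^2=\frac{s-t}{2\pi\mathrm i}\int_\Gamma\phi(z)\,\frac{\phi(s)-\phi(t)}{(z-s)(z-t)}\,dz$$

in (8) and use (7). We obtain

$$|D|^2\le u^{-1}\big(U(\phi(H)\mathbf b')V(\mathbf b')+U(\mathbf b')V(\phi(H')\mathbf b')\big)\le UV/u.$$

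Apply (13) with $\mathbf v=\mathbf w$, first for $\mathbf q=\mathbf b'$ and then for $\mathbf q=\mathbf e$. Since $\phi(H')\mathbf e=0$, formula (5) yields

$$|\mathbf w^T\Delta|\le(UV+|\tau|V)/u,\qquad |\Delta|^2\le2UV/u+2\tau^2. \tag{14}$$

Let $\vartheta=(p-4)/(p-2)$, so that $4-2\vartheta=p(1-\vartheta)$. Using $U\le2V/u$ and then the Hölder inequality, we find

$$\mathbf E'U^2V^2\le(2/u)^{2-2\vartheta}\,(\mathbf E'U^2)^\vartheta\,(\mathbf E'V^p)^{1-\vartheta}\le c\,u^{-4/(p-2)}N^{-2}.$$

Also $\mathbf E'(\tau^2V^2+\tau^4)\le c/N^2$. Since $2+4/(p-2)=2\kappa$, the lemma follows from (14). □

THEOREM 2. *For every population in $\mathfrak P_p$, every $\alpha>0$ and every $h\in\mathfrak H_\alpha$,*

$$\mathbf E\,|R(h)-\mathbf E\,R(h)|\le c\,\delta_N(\alpha),\qquad \mathbf E\,|\widehat R(h)-\mathbf E\,R(h)|\le c\,\delta_N(\alpha).$$

Proof. We use the classical decomposition of a Hölder function [13]. It states that $h=\sum_{j\ge0}h_j$ uniformly, where $h_j$ is entire of exponential type at most $2^{j+1}$ and $\sup_{\mathbb R}|h_j|\le c2^{-j\alpha}$. The $h_j$ can be taken real and odd. An entire function of type $a$ that is bounded by 1 on $\mathbb R$ is bounded by $e^{a|\operatorname{Im}z|}$. Hence $|h_j(z)|\le c2^{-j\alpha}$ for $|\operatorname{Im}z|\le2^{-j}$.

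Choose $j_0$ with $2^{j_0}\le N^{1/(2\kappa)}<2^{j_0+1}$, and put

$$h^*=\sum_{j\le j_0}h_j,\qquad S=\sum_{j\le j_0}2^{j(\kappa-\alpha)}.$$

Let $I$ be the full sample, and form $\mathbf k_I$, $\mathbf k_J$ and $\Delta$ with $h^*$. The vector $\Delta$ is linear in the filter. Lemma 6 and the Minkowski inequality therefore give

$$(\mathbf E'(\mathbf w^T\Delta)^2)^{1/2}\le\frac{cS}N,\qquad (\mathbf E'|\Delta|^4)^{1/2}\le\frac cN\Big(\sum_{j\le j_0}2^{j(\kappa/2-\alpha)}\Big)^2\le\frac{cS}N. \tag{15}$$

The last step uses the Schwarz inequality and $\sum2^{-j\alpha}\le c$.

The conditional risk of the regression fitted on $I$ is

$$R_I=\sigma^2-2\mathbf g^T\mathbf k_I+\mathbf k_I^T\Sigma\mathbf k_I+l_I^2,\qquad l_I=\bar y_I-\mathbf k_I^T\bar{\mathbf x}_I. \tag{16}$$

With $\zeta$ as in (11),

$$|l_I-l_J|\le\zeta+|\bar{\mathbf x}_J^T\Delta|+|\Delta|\,|\mathbf x_i-\bar{\mathbf x}_J|/N.$$

On $\mathcal E$, both $l_I$ and $l_J$ are bounded, and so

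$$|R_I-R_J|\le c\,\big(|(\Sigma\mathbf k_J-\mathbf g)^T\Delta|+|\bar{\mathbf x}_J^T\Delta|+|\Delta|^2+\zeta+|\mathbf x_i-\bar{\mathbf x}_J|^2/N^2\big).$$

Both $\Sigma\mathbf k_J-\mathbf g$ and $\bar{\mathbf x}_J$ are admissible as $\mathbf w$ in (15). Together with (11) and (1), this gives $\mathbf E'(R_I-R_J)^2\le cS^2/N^2$.

The same division into cases as in Lemma 5 shows that

$$|\psi_IR_I-\psi_JR_J|\le1_{\mathcal E}|R_I-R_J|+c\,|W_I-W_J|.$$

By the Efron–Stein inequality and Lemma 1, $\operatorname{var}(\psi R(h^*))\le cS^2/N$.

From (16) we also have

$$R(h^*)\le c(1+W)^2,\qquad |R(h)-R(h^*)|\le c(1+W)^2\sup|h-h^*|.$$

By Lemma 1, the mean distance from $R(h)$ to the constant $\mathbf E\,\psi R(h^*)$ is at most

$$c\,(SN^{-1/2}+2^{-j_0\alpha}+N^{-1})\le c\,\delta_N(\alpha).$$

The mean distance to $\mathbf E\,R(h)$ is at most twice this. The second assertion follows from Theorem 1, since $\varepsilon_N(\alpha)\le c\,\delta_N(\alpha)$. □

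### Lower Bounds

The exponent in Theorem 2 comes from a resonance. One rare observation, whose squared length divided by $N$ matches an eigenvalue of $\Sigma$, can split that eigenvalue by an amount of order $N^{1/p-1/2}$.

THEOREM 3. *For all sufficiently large $N$ the following statements hold. The filters and populations may depend on $N$.*

$1^o$ *Let $0<\alpha\le\kappa$. There are $h\in\mathfrak H_\alpha$ and two populations $\mathfrak S_0,\mathfrak S_1\in\mathfrak P_p$, with $n=N+1$, such that every statistic $T$ satisfies*

$$\mathbf E\,|T-\mathbf E\,R(h)|\ge cN^{-\alpha/(2\kappa)}$$

*for at least one of them. For $\mathfrak S_1$, moreover, $\mathbf E\,|R(h)-R_0|\ge cN^{-\alpha/(2\kappa)}$ for every number $R_0$.*

$2^o$ *For $h=0$, every estimator of $R(h)$, or of $\mathbf E\,R(h)$, has mean error at least $c/\sqrt N$ for some population in $\mathfrak P_p$.*

$3^o$ *Let $0<\alpha<1/2$. There are $h\in\mathfrak H_\alpha$ with $\|h\|_{\alpha+1/2}\le1$ and a population in $\mathfrak P_p$ such that $\mathbf E\,|\widehat R(h)-R(h)|\ge cN^{-\alpha}$.*

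Proof. Fix a smooth function $\varphi$ with $0\le\varphi\le1$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-1,1]$. For small $\delta>0$ define an odd filter by

$$h(s)=A\,\varphi\big(8(s-1/2)/\delta\big)\quad(s\ge0),\qquad A=c_0\delta^\alpha. \tag{17}$$

By scaling, $h\in\mathfrak H_\alpha$ and $\|h\|_{\alpha+1/2}\le1$ if $c_0$ is a sufficiently small constant.

$1^o$ Put $L=N^{1/p}/4$ and $\delta=L/\sqrt N$. Then $A\to0$, $\delta\to0$, and both are at least $c/\sqrt N$. Let $\epsilon$ be a random sign, and let $\boldsymbol\xi$ be an independent uniform vector in $\{-1,1\}^N$. Define

$$\mathbf x=(\epsilon/2,\ 0),\quad y=\epsilon/2\qquad\text{with probability }1-q,$$

$$\mathbf x=(\epsilon L,\ \boldsymbol\xi/2),\quad y=0\qquad\text{with probability }q.$$

Call observations of the second kind rare. Take $q=0$ for $\mathfrak S_0$ and $q=1/N$ for $\mathfrak S_1$. For a unit vector $\mathbf v$, the Khintchine inequality gives

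$$\|\mathbf v^T\mathbf x\|_{L^p}\le1/2+N^{-1/p}(L+c)\le1.$$

Also $\mathbf E\,|\mathbf x|^4=O(N)$. Thus (1) holds for large $N$.

Here $\sigma^2=(1-q)/4$, $\mathbf g=(\sigma^2,0)$, and $|\mathbf k|\le A|\mathbf b|\le A/2$. By (16), for every sample,

$$R(h)\ge(1-q)/4-A/4. \tag{18}$$

The event $|\bar y|\le N^{-1/3}$ has probability tending to 1. On this event we consider two cases.

*No rare observation.* The only non-zero eigenvalue of $C$ is $s^2=1/4-\bar y^2$. We have $s=1/2+o(\delta)$, so $h(s)=A$ and $\mathbf k=(sA,0)$. By (16),

$$R(h)=1/4-A/4+o(A). \tag{19}$$

*Exactly one rare observation.* Let $\epsilon,\boldsymbol\xi$ refer to this observation. All predictors lie in the plane with orthonormal basis $(1,0)$, $(0,\boldsymbol\xi/\sqrt N)$. In this basis,

$$C=\begin{pmatrix}(1-1/N)/4+\delta^2&\epsilon\delta/2\\ \epsilon\delta/2&1/4\end{pmatrix}-\bar{\mathbf x}\bar{\mathbf x}^T,\qquad |\bar{\mathbf x}|^2=O(N^{-2/3}).$$

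The square roots of its eigenvalues are $1/2\pm\delta/2+o(\delta)$. Both lie outside the support of $h$. Hence $\mathbf k=0$ and

$$R(h)=1/4+o(A). \tag{20}$$

For $\mathfrak S_1$, each of these two cases has probability tending to $1/e$. By (19) and (20), $\mathbf E\,|R(h)-R_0|\ge cA$ for every $R_0$.

Let $m_0,m_1$ be the expected risks for the two populations. For $\mathfrak S_0$ we always have $R(h)=(1-sh(s))^2(1/4+\bar y^2)\le1/4+\bar y^2$. Together with (19), this gives $m_0\le1/4-A/4+o(A)$. From (18) and (20),

$$m_1\ge1/4-(1-1/e)A/4-o(A).$$

Thus $m_1-m_0\ge cA$. The law of a sample from $\mathfrak S_1$ dominates $(1-1/N)^N\ge1/4$ times the law of a sample from $\mathfrak S_0$. The two mean errors of any statistic $T$ therefore add up to at least $(m_1-m_0)/4$.

$2^o$ Let $x$ be a random sign. Let $y$ be independent of $x$ and symmetric on $\{-1,0,1\}$, with $\sigma^2=1/2$ or $\sigma^2=1/2+1/(4\sqrt N)$. The Kullback divergence of the second sample law from the first is at most $1/4$, so their total variation distance is less than $1/2$. Hence the two mean errors in estimating $\sigma^2$ add up to at least $1/(8\sqrt N)$. It remains to note that $R(0)=\sigma^2+\bar y^2$ and $\mathbf E\,\bar y^2\le1/N$.

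$3^o$ Let $x=y=\pm1/2$ with equal probabilities, and take $\delta=1/N$ in (17). We have $C_{(i)}^{1/2}\le1/2-1/(4N)$, so every $\mathbf k_{(i)}$ is zero. By the central limit theorem, the event $\bar y^2\le1/(32N)$ has probability at least $c$. On this event $1/2-C^{1/2}\le1/(16N)$, so $h(C^{1/2})=A$ and (19) holds. On the same event,

$$\widehat R(h)=\Big(\frac N{N-1}\Big)^2(1/4-\bar y^2)=1/4+O(1/N).$$

The difference is at least $cA$. □

**Remark 1.** Both populations in statement $1^o$ have $\gamma=O(1/N)$, because $\mathbf E\,|\mathbf x|^4/n^2=O(1/N)$. Requiring $\gamma=O(1/N)$ would therefore not improve the exponent in Theorem 2.

**Remark 2.** Statement $3^o$ concerns $\widehat R$ only. We do not know whether another estimator of the conditional risk is faster when $\alpha<1/2$. Nor do we claim that the logarithms at $\alpha=1/2$ and $\alpha=\kappa$ are necessary.

### Special cases

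In these examples the population is any member of $\mathfrak P_4$.

**Example 1.** Consider the generalized ridge filters of [1], $h_\eta=\int h_t\,d\eta(t)$ with $h_t(s)=ts/(1+ts^2)$. Since $h_t(s)=\sqrt t\,h_1(\sqrt t\,s)$, both the Sobolev norm of order 2 and the Hölder norm of order 3 of $h_t$ are at most $c(1+t^2)$. Let $\eta$ range over the functions with $\int(1+t^2)|d\eta(t)|\le B$. Theorems 1 and 2 give

$$\mathbf E\sup_\eta|\widehat R(h_\eta)-R(h_\eta)|\le\frac c{\sqrt N},\qquad \sup_\eta\mathbf E\,|\widehat R(h_\eta)-\mathbf E\,R(h_\eta)|\le\frac c{\sqrt N},$$

where $c$ depends only on $B$ and $\lambda$. By comparison, Theorem 8.3 of [1] bounds only the bias, contains the term $\sqrt\gamma$, and uses eight moments of $\eta$.

**Example 2.** For bounded Lipschitz filters, $\widehat R$ estimates the conditional risk with error $O(N^{-1/2})$. The best non-random approximation has worst-case error of exact order $N^{-1/4}$ over $\mathfrak H_1$ and $\mathfrak P_4$. In the worst case, then, the statistic is more accurate than any formula that uses full knowledge of the population.

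The clipped inverses $f(x)=1/\max(x,\theta^2)$ give Lipschitz filters. For $\theta\in[\theta_0,\theta_1]$ they form a bounded subset of $\mathfrak W_{5/4}$, so the rate $N^{-1/2}$ holds simultaneously for all these $\theta$.

**Example 3.** In principal component regression, take the $K$ thresholds

$$\theta_0+(j+\upsilon)(\theta_1-\theta_0)/K,\qquad j=0,\dots,K-1,$$

where $\upsilon$ is uniform on $[0,1]$ and independent of the sample. Let $\widehat\theta$ minimize $\widehat R(h_\theta)$ on this grid. Averaged over $\upsilon$, the sum of squared errors on the grid equals $K/(\theta_1-\theta_0)$ times the integral in statement $3^o$ of Theorem 1. Hence

$$\mathbf E\,\big[R(h_{\widehat\theta})-\min_{\text{grid}}R(h_\theta)\big]\le c\,\sqrt{K\ln N/N}.$$

No gap in the spectrum is needed.

The averaging over $\theta$ in Theorem 1 cannot be dropped. For $x=y=\pm1/2$ and $\theta=1/2-1/(8N)$, the calculation in the proof of Theorem 3 shows that, with probability at least $c$, we have $R(h_\theta)=0$ while $\widehat R(h_\theta)=1/4+O(1/N)$.
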